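# Approachability, fair and biased: fast and slow rates for arbitrary closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every approachable set can be approached at Blackwell's rate $1/\sqrt n$. Published criteria for doing better, or for the impossibility of doing so, are sufficient conditions for convex targets. We consider arbitrary closed targets and relate their rate to the loss that the player suffers, in the limit, when Nature may distort her probabilities by a factor $e^\delta$. If a set remains approachable for some $\delta>0$, however slowly, then it is approachable at rate $\log n/n$, and the logarithm cannot be removed. For a known horizon, the rate $1/\sqrt n$ is optimal if and only if the loss is at least proportional to $\delta$. Both results follow from one inequality between games with different horizons and different biases. This inequality extends to differential games.

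## Introduction

In the theory of Blackwell (1956), a player faces Nature in a repeated game with vector rewards and wants her average reward to converge to a target set. Regret minimization and calibration are instances of this problem; see Abernethy et al. (2011) and Perchet (2013). Hou (1971) and Spinat (2002) showed that a closed set is approachable exactly when it contains a set satisfying Blackwell's geometric condition; see also Telgarsky (2011). Thus any convergence at all implies convergence at rate $n^{-1/2}$. The variant with a known horizon, called weak approachability, was solved by Vieille (1992) by means of a differential game.

Mannor and Perchet (2013) asked which sets are *slow*, meaning that $n^{-1/2}$ cannot be improved, and which are *fast*, meaning that $n^{-1}$ is attainable. They obtained the fast rate for polytopes approachable in pure actions, and for convex sets containing a neighborhood of an approachable convex set. They also stated a sufficient condition for each behavior of minimal convex targets, with an outline of proof. Sandomirskiy (2018) obtained two nearly complementary conditions in the related setting of games with incomplete information. Dann et al. (2024) studied reductions to regret minimization that preserve rates.

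These results on rates rely on convexity. A convex target is an intersection of half-spaces, and good blocks of play can be concatenated. Neither property survives for a general closed set. Its rate is not even determined by its minimal approachable subsets, as Example 2 shows.

We use a different test. Suppose that the player's coins are imperfect in the sense of Santha and Vazirani (1986), so that Nature may change their odds by a factor of at most $e^\delta$. Let $\omega(\delta)$ be the smallest distance to the target that she can then guarantee in very long games. This quantity involves no rate of convergence. We show that it nevertheless controls the rate in the usual game with fair coins.

**Contributions.** Our results hold for every closed target in every finite game, with deterministic or finitely supported random rewards.

- Any strategy that approaches the target despite some fixed bias can be converted into a strategy with rate $\log n/n$ that does not know the horizon (Theorem 4).
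- For a known horizon, the target is slow if and only if $\omega(\delta)\ge c\delta$ for some $c>0$ and all small $\delta$. Equivalently, failure probabilities of the form $e^{-\Theta(n\varepsilon^2)}$ cannot be improved (Theorem 6).
- The logarithm is necessary, even for a point satisfying the condition (FAB) of Mannor and Perchet (2013). The rate $1/n$ stated in their Theorem 6(i) therefore fails, and $\log n/n$ is the correct replacement (Example 1).
- The results for a known horizon extend to nonlinear dynamics (Theorem 10).

The proofs couple the real play with a simulated one. Following a simulated play is the "control with a guide" of Krasovskii and Subbotin (1988), and a related idea appears in Bernstein and Shimkin (2015). The hyperbolic cosine potential comes from Spencer (1977). Peres et al. (2015) used such a potential to show that a small bias keeps random loads logarithmically balanced. What we add is a rule that decides, at each step, which of two games should advance. Under this rule, the difference between their biases pays for the second-order terms that usually produce $n^{-1/2}$.

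## 1. Model and definitions

The player and Nature have finite action sets $\mathcal I$ and $\mathcal J$. A pair $(i,j)$ generates an outcome in a finite set $\mathcal O$, with law $\pi(\cdot\mid i,j)$. The outcome $o$ is announced, reveals both actions, and gives a reward $r(o)\in\mathbb R^d$. Deterministic rewards correspond to $\mathcal O=\mathcal I\times\mathcal J$. We extend $\pi$ linearly to mixed actions $x\in\Delta(\mathcal I)$.

Let $L=|\mathcal O|$, and let $D>0$ be the Euclidean diameter of $r(\mathcal O)$. The average of the first $n$ rewards is $\bar r_n$. The target $\mathcal C\subset\mathbb R^d$ is nonempty and closed, and $d_{\mathcal C}$ is the distance to it. We write $u^\pm=\max(\pm u,0)$.

### Approachability with a bias

**Definition 1** *Let $\delta\ge0$. At each stage of the game with bias $\delta$, the player chooses $x\in\Delta(\mathcal I)$. Nature sees $x$ and chooses $j\in\mathcal J$ and weights $w\in[1,e^\delta]^{\mathcal O}$. The outcome is drawn according to*
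$$\pi^w(o\mid x,j)=\frac{w_o\,\pi(o\mid x,j)}{\sum_{o'}w_{o'}\,\pi(o'\mid x,j)}.$$

A strategy $\sigma$ of the player maps past outcomes to $\Delta(\mathcal I)$. A strategy $\tau$ of Nature may use the past and private randomization. For $\delta=0$ this is the usual repeated game, which we call *fair*. With deterministic rewards, the bias affects only the player's lottery and has no effect on a pure action.

**Definition 2** *The set $\mathcal C$ is approachable with bias $\delta$ if the player has a strategy $\sigma$ in that game such that, for every $\varepsilon>0$, there is an $N$ with*
$$\sup_\tau\ \mathbb P_{\sigma,\tau}\{\exists n\ge N:\ d_{\mathcal C}(\bar r_n)\ge\varepsilon\}\le\varepsilon .$$
*It is robustly approachable if this holds for some $\delta>0$.*

The property is preserved when $\delta$ decreases. It requires no particular rate of convergence.

### Values and rates

Fix a horizon $n$ and a $1$-Lipschitz loss $g:\mathbb R^d\to\mathbb R$. Set $U_n=g$ and, for $t<n$,
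$$U_t(z)=\min_{x}\ \max_{j,\ w\in[1,e^\delta]^{\mathcal O}}\ \sum_o\pi^w(o\mid x,j)\,U_{t+1}\Big(z+\frac{r(o)}n\Big).\tag{1}$$
Let $v_n^\delta(g)=U_0(0)$. By induction, each $U_t$ is $1$-Lipschitz in $z$ and continuous in $\delta$. Evaluating $U_t$ along the play gives two standard facts.

**(F1)** If Nature answers each $x$ with a maximizer in (1), then $\mathbb E[g(\bar r_n)]\ge v_n^\delta(g)$, however the mixed actions are produced.

**(F2)** If the player uses minimizers in (1), which we call her optimal strategy, then against any Nature $g(\bar r_n)\le v_n^\delta(g)+M_n$. Here $(M_t)$ is a martingale started at $0$ with increments bounded by $D/n$.

In particular, the optimal rate in the fair game is
$$v_n:=v_n^0(d_{\mathcal C})=\inf_\sigma\sup_\tau\mathbb E_{\sigma,\tau}[d_{\mathcal C}(\bar r_n)].$$
The set $\mathcal C$ is *weakly approachable* if $v_n\to0$, which holds for every approachable set. We call such a set *slow* if $\liminf_n\sqrt n\,v_n>0$. Nature may know the horizon here, whereas Mannor and Perchet (2013) ask for one strategy of Nature for all horizons.

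We also use the *failure exponent* of the fair game,
$$\mathcal E(\varepsilon)=\liminf_{n\to\infty}\ -\frac1n\log\ \inf_\sigma\sup_\tau\mathbb P_{\sigma,\tau}\{d_{\mathcal C}(\bar r_n)>\varepsilon\}\ \in[0,\infty].$$

### A robust version of B-sets

Blackwell's condition adapts directly to a bias. We call $\mathcal C$ a *$\delta$-robust B-set* if every $z\notin\mathcal C$ has a closest point $c\in\mathcal C$ and a mixed action $x$ such that
$$\sum_o\pi^w(o\mid x,j)\,\langle r(o)-c,\,z-c\rangle\le0\qquad\text{for all }j\in\mathcal J,\ w\in[1,e^\delta]^{\mathcal O}.$$

For deterministic rewards, a convex set satisfies the condition (FAB) of Mannor and Perchet (2013) if there is $\gamma>0$ with the following property. For every $c\in\mathcal C$ and every unit normal $q$ at $c$, the player can guarantee in the scalar game $\langle r(i,j)-c,q\rangle$ either at most $0$ with a pure action, or less than $-\gamma$ with a mixed one. We normalize $q$ because otherwise scaling would rule out the second alternative.

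**Proposition 3** *A set containing a $\delta$-robust B-set is approachable with bias $\delta$. A set satisfying (FAB) is a $(\gamma/D)$-robust B-set.*

**Proof.** The first claim is Blackwell's argument. We may assume that $\mathcal C$ is itself a robust B-set. Let $K$ bound $\|r(o)-c\|^2$ over all outcomes $o$ and all points $c\in\mathcal C$ closest to some point of $\operatorname{conv}r(\mathcal O)$. Play the action associated with $z=\bar r_n$, or any action if $\bar r_n\in\mathcal C$. With $d_n=d_{\mathcal C}(\bar r_n)$, expanding the square gives
$$(n+1)^2\,\mathbb E[d_{n+1}^2\mid\text{past}]\le n^2d_n^2+K.$$
Thus $d_n^2+K\sum_{l>n}l^{-2}$ is a nonnegative supermartingale with mean at most $2K/n$, and the maximal inequality applies.

For the second claim, note that $\pi^w\ge e^{-\delta}\pi$. The bias therefore moves an expected reward by at most $(1-e^{-\delta})D\le\delta D$, and it leaves pure actions unchanged. ■

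### Main results

For $\varepsilon>0$ and $k\ge1$, define
$$\Gamma(\varepsilon,k)=\frac{4LD}{\varepsilon k}\,\log\Big(1+\varepsilon\sqrt{k/L}\Big)\ \le\ 4D\sqrt{L/k}.$$

**Theorem 4 (Speed-up)** *Let $\mathcal C$ be a closed set that is approachable with bias $\delta\in(0,2]$. Then the player has a strategy in the fair game such that, against every strategy of Nature,*
$$\mathbb E[d_{\mathcal C}(\bar r_n)]\le\Gamma(\delta,n)\quad\text{for all }n,\qquad\qquad\limsup_{n\to\infty}\frac{n\,d_{\mathcal C}(\bar r_n)}{\log n}\le\frac{6LD}{\delta}\quad\text{a.s.}$$

The same construction compares any two horizons, in either order.

**Theorem 5 (Comparison)** *For every $1$-Lipschitz $g$, all $\delta\ge0$ and $\varepsilon\in(0,2]$, and all $n,m\ge1$,*
$$v_n^\delta(g)\le v_m^{\delta+\varepsilon}(g)+\Gamma\big(\varepsilon,\min(n,m)\big).$$

Letting $\varepsilon\to0$ recovers the classical fact that $v_n^\delta(g)$ converges at rate $n^{-1/2}$. We may therefore define the *sensitivity* of $\mathcal C$ by
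$$\omega(\delta)=\lim_{n\to\infty}v_n^\delta(d_{\mathcal C}).$$
Sending one horizon to infinity in Theorem 5 gives, for $\delta\in(0,2]$,
$$v_n\le\omega(\delta)+\Gamma(\delta,n)\qquad\text{and}\qquad\omega(\delta)\le v_n^{2\delta}(d_{\mathcal C})+\Gamma(\delta,n).\tag{2}$$

**Theorem 6 (Characterization of slow sets)** *Let $\mathcal C$ be a weakly approachable closed set. Then*

*i.* $\displaystyle\ \mathcal C\text{ is slow}\iff\liminf_{\delta\to0}\frac{\omega(\delta)}\delta>0\iff\limsup_{\varepsilon\to0}\frac{\mathcal E(\varepsilon)}{\varepsilon^2}<\infty$;

*ii.* $\displaystyle\ v_n=o(n^{-1/2})\iff\omega(\delta)=o(\delta)\iff\lim_{\varepsilon\to0}\frac{\mathcal E(\varepsilon)}{\varepsilon^2}=\infty$.

The table summarizes the consequences for weakly approachable sets. Its second row follows from (2) with $\delta=(\log n/n)^{1/(p+1)}$.

| Sensitivity | | Rate $v_n$ with fair coins |
|---|---|---|
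| $\omega(\delta)=0$ for some $\delta>0$ | $\Rightarrow$ | $O(\log n/n)$ |
| $\omega(\delta)=O(\delta^p)$, $p>1$ | $\Rightarrow$ | $O\big((\log n/n)^{p/(p+1)}\big)$ |
| $\omega(\delta)=o(\delta)$ | $\Leftrightarrow$ | $o(n^{-1/2})$ |
| $\omega(\delta)=\Omega(\delta)$ | $\Leftrightarrow$ | $\Theta(n^{-1/2})$ |

The sensitivity depends only on $\mathcal C$ and on the values of the projected one-stage games,
$$H_\delta(q)=\min_x\max_{j,w}\sum_o\pi^w(o\mid x,j)\langle q,r(o)\rangle .$$
Indeed, (1) is a monotone and consistent scheme for $\partial_tu+H_\delta(\nabla u)=0$ with $u(1,\cdot)=d_{\mathcal C}$. Such schemes converge to the viscosity solution (Barles and Souganidis, 1991), so $\omega(\delta)=u(0,0)$. The proofs do not use this description.

## 2. Coupling two plays: Proofs of Theorems 4 and 5

We first describe the coupling. We then apply it to two finite horizons, and finally to an infinite one.

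### 2.1. The coupling

Fix $\delta\ge0$ and $\varepsilon\in(0,2]$, and put $\eta=\varepsilon/2\le1$. We run two games.

- The *real game* has bias $\delta$. We choose the player's moves against an arbitrary Nature.
- The *virtual game* has bias $\delta+\varepsilon$. We choose Nature's moves against a given strategy $\sigma'$ of the player.

Real stages have weight $\alpha\in(0,1]$ and virtual stages have weight $\beta\in(0,1]$. If $N_o$ and $N'_o$ count the occurrences of $o$ so far in the two games, the *balance* $b\in\mathbb R^{\mathcal O}$ is
$$b_o=\alpha N_o-\beta N'_o.$$
Given the current balance, let $q_o=\sinh(\eta b_o)$ and
$$G(x,j)=\sum_o\pi(o\mid x,j)\big(e^{\delta+\eta}q_o^+-q_o^-\big).$$
Each step advances exactly one of the two games.

**Real step.** If some $x$ satisfies $G(x,j)\le0$ for all $j$, play such an $x$ in the real game.

**Virtual step.** Otherwise, let $x$ be the mixed action that $\sigma'$ prescribes next. Some $j$ satisfies $G(x,j)>0$. Play this $j$ in the virtual game, with $w_o=e^{\delta+\varepsilon}$ if $b_o>0$ and $w_o=1$ otherwise.

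The real player can carry out this procedure from the outcomes she observes, making the virtual draws privately. From the point of view of $\sigma'$, the real game is part of Nature's private randomization. Hence every guarantee of $\sigma'$ applies to the virtual play.

**Lemma 7** *Let $T$ be a bounded stopping time of the coupling. Assume that the squared weights of the steps up to $T$ always sum to at most $2k$. Then*
$$\mathbb E\cosh\Big(\frac{\eta\,\|b(T)\|_1}{L}\Big)\le1+\frac{2\eta^2k}L .$$

**Proof.** Let $\Psi=\sum_o\cosh(\eta b_o)$ and $\theta=\tanh(\eta/2)$, so that $(1+\theta)/(1-\theta)=e^\eta$. Let $0\le t\le\eta$. We have $\cosh a\le|\sinh a|+1$ and $\cosh t-1=\sinh t\,\tanh(t/2)\le t^2$. The addition formula then gives
$$\cosh(\eta b_o\pm t)-\cosh(\eta b_o)\le\sinh t\,\big(\pm q_o+\theta|q_o|\big)+t^2.\tag{3}$$

At a real step we use the plus sign and $t=\eta\alpha$. Here
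$$q_o+\theta|q_o|=(1-\theta)\big(e^\eta q_o^+-q_o^-\big).$$
For every $j$ and every $w\in[1,e^\delta]^{\mathcal O}$,
$$\sum_ow_o\,\pi(o\mid x,j)\big(e^\eta q_o^+-q_o^-\big)\le G(x,j)\le0.$$
So the first term on the right of (3) has nonpositive conditional expectation.

At a virtual step we use the minus sign and $t=\eta\beta$. Here
$$-q_o+\theta|q_o|=-(1+\theta)\big(e^{-\eta}q_o^+-q_o^-\big).$$
Since $\delta+\varepsilon-\eta=\delta+\eta$, our choice of $j$ and $w$ gives
$$\sum_ow_o\,\pi(o\mid x,j)\big(e^{-\eta}q_o^+-q_o^-\big)=G(x,j)>0.$$
The first term on the right of (3) again has nonpositive conditional expectation.

Thus $\Psi$ minus $\eta^2$ times the sum of the squared weights is a supermartingale. Optional stopping gives $\mathbb E\Psi(T)\le L+2\eta^2k$. Finally, $\cosh(\eta\|b\|_1/L)\le\Psi/L$ by convexity. ■

We pass from such bounds to expectations with Jensen's inequality and the estimate $\operatorname{arccosh}(1+2u^2)=2\operatorname{arcsinh}u\le2\log(1+2u)$. For any $X\ge0$ they give
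$$\mathbb E\cosh\Big(\frac{\eta kX}{LD}\Big)\le1+\frac{2\eta^2k}L\quad\Longrightarrow\quad\mathbb EX\le\Gamma(2\eta,k).\tag{4}$$

### 2.2. Proof of Theorem 5

Give the real game the horizon $n$ and the virtual game the horizon $m$. Put $k=\min(n,m)$, $\alpha=k/n$ and $\beta=k/m$, so that each game has total weight $k$. Run the coupling until one game is over. Then complete the other, making the moves under our control arbitrarily. Let $\bar r_n$ and $\bar r'_m$ be the final averages.

**Lemma 8** *For every $\sigma'$ and every real Nature,*
$$\mathbb E\cosh\Big(\frac{\eta k\,\|\bar r_n-\bar r'_m\|}{LD}\Big)\le1+\frac{2\eta^2k}L .$$

**Proof.** Let $b$ be the balance when the coupling stops, and $b^*$ the balance after completion. The remaining stages have total weight $|\sum_ob_o|$, so $\|b^*\|_1\le2\|b\|_1$. The coordinates of $b^*$ sum to zero. Hence
$$k\,\|\bar r_n-\bar r'_m\|=\Big\|\sum_ob^*_o\,r(o)\Big\|\le\frac D2\|b^*\|_1\le D\|b\|_1.$$
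Lemma 7 applies because $n\alpha^2+m\beta^2\le2k$. ■

Now let $\sigma'$ be optimal for $v_m^{\delta+\varepsilon}(g)$, and let the real Nature use the maximizers for $v_n^\delta(g)$. By (F1), (F2), Lemma 8 and (4),
$$v_n^\delta(g)\le\mathbb E[g(\bar r_n)]\le\mathbb E[g(\bar r'_m)]+\mathbb E\|\bar r_n-\bar r'_m\|\le v_m^{\delta+\varepsilon}(g)+\Gamma(\varepsilon,k).\qquad■$$

### 2.3. Proof of Theorem 4

Let $\sigma'$ approach $\mathcal C$ with bias $\delta$. We use the coupling with real bias $0$ and virtual bias $\delta$, so $\eta=\delta/2$. The idea is to run the virtual game so quickly that the rate of $\sigma'$ becomes irrelevant. The first part treats finitely many stages, and the second passes to the limit.

Since $\mathcal C$ is approachable, it meets $\operatorname{conv}r(\mathcal O)$. Every average reward is therefore within distance $D$ of $\mathcal C$.

FIRST PART. Fix positive integers $N$, $m_0$ and $M\ge2N$. Take $\alpha=1$ and $\beta=M^{-2}$. Run the coupling until $N$ real stages or $M^3$ virtual stages have been played. Afterwards continue both games, making our moves arbitrarily. Put
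$$\zeta=\frac{Dm_0}{M^2}+\sup_{m\ge m_0}d_{\mathcal C}(\bar r'_m).$$

For $n\le N$, let $T_n$ be the first time at which $n$ real stages or $M^3$ virtual stages have been played. Write $b=b(T_n)$, and let $m$ be the number of virtual stages at that time. We claim that
$$d_{\mathcal C}(\bar r_n)\le\frac{D\|b\|_1}n+\zeta.\tag{5}$$
There are three cases.

- If $m=M^3$, then $\|b\|_1\ge M-n\ge n$. The right side of (5) is at least $D$.
- If $m<M^3$ and $m<m_0$, then $\|b\|_1\ge n-\beta m_0$. The right side is again at least $D$.
- Otherwise $m_0\le m<M^3$, and $\sum_ob_o=n-\beta m$. Hence $n(\bar r_n-\bar r'_m)=\sum_ob_o\,(r(o)-\bar r'_m)$, whose norm is at most $D\|b\|_1$.

The squared weights up to $T_n$ sum to at most $n+M^{-1}\le2n$. Lemma 7 and (5) give
$$\mathbb E\cosh\Big(\frac{\eta n\,(d_{\mathcal C}(\bar r_n)-\zeta)^+}{LD}\Big)\le1+\frac{2\eta^2n}L,\qquad n\le N.$$

By Definition 2, choosing first $m_0$ and then $M$ large makes $\mathbb E\zeta$ arbitrarily small, uniformly over the real Nature. The $N$ functions $u\mapsto\cosh(\eta nu/(LD))$ are Lipschitz on $[0,D]$. We can therefore ensure that, for all $\tau$ and all $n\le N$,
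$$\mathbb E\cosh\Big(\frac{\eta n\,d_{\mathcal C}(\bar r_n)}{LD}\Big)\le1+\frac{2\eta^2n}L+\frac1N.\tag{6}$$
The real game is fair. By Kuhn's theorem, our privately randomized procedure is equivalent to a behavioral strategy $\sigma_N$.

SECOND PART. There are countably many finite histories, so a subsequence of $(\sigma_N)$ converges pointwise to a strategy $\sigma$. Fix $n$ and a strategy of Nature, viewed as a function of past outcomes. The left side of (6) is a polynomial in finitely many coordinates of the player's strategy. Hence $\sigma$ satisfies (6) for every $n$ and $\tau$, without the term $1/N$.

The bound in expectation follows from (4). Markov's inequality gives
$$\mathbb P\Big\{d_{\mathcal C}(\bar r_n)\ge\frac{6LD\log n}{\delta n}\Big\}\le\frac{1+2\eta^2n/L}{\cosh(3\log n)}=O(n^{-2}).$$
The almost sure bound follows from the Borel–Cantelli lemma. ■

## 3. Slow sets: Proof of Theorem 6

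Over $n$ stages, a bias of order $n^{-1/2}$ changes the law of the play only moderately. We combine this observation with (2).

Fix a horizon $n$, a bias $\delta\le1$ and a strategy of the player. Let Nature use the maximizers for $v_n^\delta(d_{\mathcal C})$. All choices are then functions of past outcomes. Let $\mathbb P^\delta$ be the law of the play. Let $\mathbb P$ be the law obtained from the same functions when the weights are ignored; it is the law of a play in the fair game.

**Lemma 9** *Every nonnegative function $X$ of the play satisfies $(\mathbb E^\delta X)^2\le e^{n\delta^2}\,\mathbb E[X^2]$.*

**Proof.** Given the past, the likelihood ratio of one stage is $w_o/\mathbb E_\pi w$. Its second moment is
$$1+\frac{\operatorname{Var}_\pi w}{(\mathbb E_\pi w)^2}\le1+\frac{(e^\delta-1)^2}4\le e^{\delta^2}.$$
So $\mathbb E[(d\mathbb P^\delta/d\mathbb P)^2]\le e^{n\delta^2}$, and the Cauchy–Schwarz inequality applies. ■

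### 3.1. Rate and sensitivity

Put $a_n=\sqrt n\,v_n$ and $X=\sqrt n\,d_{\mathcal C}(\bar r_n)$. Let the player use her optimal strategy of the fair game. Under $\mathbb P$, (F2) gives
$$\mathbb EX\le a_n\qquad\text{and}\qquad0\le X\le a_n+\sqrt n\,M_n.$$
Integrating Azuma's inequality gives $\mathbb E[M_n^4]\le16D^4/n^2$, so $\mathbb E[X^3]\le(a_n+2D)^3$. Consequently
$$\mathbb E[X^2]\le(\mathbb EX)^{1/2}\,(\mathbb E[X^3])^{1/2}\le a_n^{1/2}(a_n+2D)^{3/2}.$$
By (F1) and Lemma 9, for $\delta\le1$,
$$\sqrt n\,v_n^\delta(d_{\mathcal C})\le\mathbb E^\delta X\le e^{n\delta^2/2}\,a_n^{1/4}(a_n+2D)^{3/4}.$$

Now let $\delta\le1/2$ and $K=\delta\sqrt n$. Using the last bound with $2\delta$, the two inequalities in (2) yield
$$a_n\le K\,\frac{\omega(\delta)}\delta+\frac{4LD\log(1+K)}K,\tag{7}$$
$$\frac{\omega(\delta)}\delta\le\frac{e^{2K^2}}K\,a_n^{1/4}(a_n+2D)^{3/4}+\frac{4LD\log(1+K)}{K^2}.\tag{8}$$

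Fix $K_0\ge1$. To a large $n$ associate $\delta=K_0/\sqrt n$, and to a small $\delta$ associate $n=\lceil K_0^2/\delta^2\rceil$. In both cases $K_0\le K\le2K_0$.

Suppose that $a_n\to0$ along some sequence. Applying (8) to the associated biases gives
$$\liminf_{\delta\to0}\frac{\omega(\delta)}\delta\le\frac{4LD\log(1+2K_0)}{K_0^2}.$$
If $a_n\to0$ along all integers, we apply (8) to every small $\delta$ and its associated horizon, and obtain the same bound for the upper limit. This bound tends to $0$ as $K_0\to\infty$.

The same argument with (7) gives the two converse implications. This proves the first equivalence in each of (i) and (ii).

### 3.2. Sensitivity and failure exponent

We show that, for $\delta\in(0,1]$ and $t>0$,
$$\mathcal E(\varepsilon)\le\delta^2\quad\text{if }0<\varepsilon<\omega(\delta),\qquad\qquad\mathcal E(\omega(\delta)+t)\ge\frac{\delta t}{4LD}.\tag{9}$$

Let $\varepsilon<\omega(\delta)$. The distance $d_{\mathcal C}(\bar r_n)$ is bounded. By (F1) there is therefore a $p>0$ such that $\mathbb P^\delta\{d_{\mathcal C}(\bar r_n)>\varepsilon\}\ge p$ for all large $n$ and all strategies of the player. By Lemma 9, this event has probability at least $p^2e^{-n\delta^2}$ under $\mathbb P$. This proves the first inequality.

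For the second, use the coupling of Section 2.2 with real bias $0$, virtual bias $\delta$, and $\sigma'$ optimal for $v_m^\delta(d_{\mathcal C})$. Fix $n$ and let $m\to\infty$. By (F2), the probability that $d_{\mathcal C}(\bar r'_m)>\omega(\delta)+t/2$ tends to $0$, uniformly over the real Nature. Lemma 8 and Markov's inequality bound the probability that $\|\bar r_n-\bar r'_m\|>t/2$. Together they give
$$\inf_\sigma\sup_\tau\mathbb P_{\sigma,\tau}\{d_{\mathcal C}(\bar r_n)>\omega(\delta)+t\}\le\frac{1+\delta^2n/(2L)}{\cosh\big(\delta nt/(4LD)\big)},$$
which proves the second inequality.

Since $\mathcal E$ is nondecreasing, (9) has two consequences for every $s>0$.

- If $\omega(\delta)\ge s\delta$, then $\mathcal E(\varepsilon)/\varepsilon^2\le4/s^2$ at $\varepsilon=s\delta/2$.
- If $\omega(\delta)\le s\delta$, then $\mathcal E(\varepsilon)/\varepsilon^2\ge1/(16sLD)$ at $\varepsilon=2s\delta$.

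If $\liminf\omega(\delta)/\delta>0$, the first applies to all small $\delta$ with one fixed $s$. Otherwise the second applies, for every $s$, along a sequence of biases tending to $0$. This completes (i).

If $\omega(\delta)=o(\delta)$, the second applies to every $s$ and all small $\delta$. Otherwise the first applies along a sequence with one fixed $s$. This completes (ii). ■

## 4. Examples and extension of the main results

The first example shows that the rate in Theorem 4 is optimal.

**Example 1 (The logarithm is necessary)** Let $\mathcal C=\{0\}\subset\mathbb R^2$. The player chooses a row and Nature a column of the following matrix.

| | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| **1** | $(-1,0)$ | $(0,-1)$ | $(-1,2)$ | $(-2,-2)$ |
| **2** | $(-1,0)$ | $(0,-1)$ | $(-2,-2)$ | $(2,-1)$ |
| **3** | $(1,0)$ | $(0,-1)$ | $(0,0)$ | $(0,0)$ |
| **4** | $(-1,0)$ | $(0,1)$ | $(0,0)$ | $(0,0)$ |
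| **5** | $(1,0)$ | $(0,1)$ | $(0,0)$ | $(0,0)$ |

Let $q$ be a unit vector. If a coordinate of $q$ is nonpositive, one of rows 3, 4, 5 guarantees $\langle q,r\rangle\le0$. In the positive quadrant, row 1 does so when $q_1\ge2q_2$, and row 2 when $q_2\ge2q_1$. In the remaining directions, the equal mixture of rows 1 and 2 guarantees $-\min(q_1,q_2)<-1/\sqrt5$. So $\mathcal C$ satisfies (FAB). By Proposition 3 and Theorem 4, it is approachable at rate $\log n/n$.

For the lower bound, let $n$ be large, $A=\lfloor\log n/(8\log4)\rfloor$ and $S_t=t\,\bar r_t$. Nature plays uniformly at random until $\|S_t\|_\infty\ge A$. It then freezes a coordinate of absolute value at least $A$: column 2 freezes the first coordinate and column 1 the second.

Each row contains a reward whose coordinates sum to $1$. Whatever the player does, such a reward occurs with conditional probability at least $1/4$ at each stage of the random phase. A run of $4A$ such rewards ends that phase. Hence each block of $4A$ stages ends it with conditional probability at least $4^{-4A}\ge n^{-1/2}$.

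There are $\lfloor n/(4A)\rfloor$ blocks, so the random phase ends by stage $n$ with probability tending to $1$. Thus $nv_n\ge(1-o(1))A$, and
$$v_n=\Theta(\log n/n).$$
An approachable point is a minimal approachable convex set. This contradicts the rate $1/n$ in Theorem 6(i) of Mannor and Perchet (2013). ■

The second example shows how the criterion of Theorem 6 reflects the fine geometry of a non-convex target.

**Example 2 (Slowness as porosity)** Let $\mathcal I=\mathcal J=\{0,1\}$, with reward $1$ if $i=j$ and $-1$ otherwise. Let $\mathcal C\subset\mathbb R$ be any closed set containing $0$, and put $\rho=\tanh(\delta/2)$.

The uniform mixed action keeps the conditional mean reward in $[-\rho,\rho]$. Against any mixed action, Nature can favor the more likely row and either match it or not. This gives a mean at least $\rho$ or at most $-\rho$. By randomizing, Nature obtains any mean in $[-\rho,\rho]$. The martingale law of large numbers therefore gives
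$$\omega(\delta)=\max_{|z|\le\tanh(\delta/2)}d_{\mathcal C}(z).$$
So $\mathcal C$ is slow exactly when every small interval $[-\rho,\rho]$ contains a gap of $\mathcal C$ of length at least $c\rho$, for some fixed $c>0$. Three cases illustrate this.

- The set $\{0\}\cup\{\pm2^{-l}:l\ge1\}$ is slow.
- The set $\{0\}\cup\{\pm1/l:l\ge1\}$ is not slow. In fact $d_{\mathcal C}(z)\le z^2$, so the uniform action has rate $1/n$.
- For $\{0\}\cup\bigcup_{l\ge1}\pm\big[\frac1{(2l+1)!},\frac1{(2l)!}\big]$, the ratio $\omega(\delta)/\delta$ has lower limit zero and positive upper limit. By Theorem 6, so does $\sqrt n\,v_n$.

In all three cases the only minimal approachable subset is $\{0\}$. ■

We finally consider nonlinear dynamics. Let $f:\mathbb R^d\times\mathcal O\to\mathbb R^d$ be bounded in norm by $F>0$ and $\lambda$-Lipschitz in its first argument. In the game with horizon $n$, replace $\bar r_n$ by the final state $z_n$ of
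$$z_0=0,\qquad z_t=z_{t-1}+\frac1nf(z_{t-1},o_t).$$
Accordingly, replace $r(o)$ by $f(z,o)$ in (1). This is the Euler scheme of a differential game played in mixed actions.

The classical error bound for such schemes is of order $n^{-1/2}$ (Crandall and Lions, 1984; Souganidis, 1985). In pure actions, order $1/n$ is known for one player (Sandberg, 2009) and for separated dynamics with convex velocity sets (Bokanowski and Warin, 2024). Part (ii) below obtains it for two players with arbitrary finite action sets.

**Theorem 10 (Nonlinear dynamics)** *In this model, put $D=2F(1+\lambda e^\lambda)$.*

*i. Theorems 5 and 6 remain true.*

*ii. Let $\mathcal O=\mathcal I\times\mathcal J$, and let $u_n(g)$ be the value of the recursion with $\min_i\max_j$ over pure actions. Then $|u_n(g)-u_m(g)|\le2LD/\min(n,m)$ for every $1$-Lipschitz $g$.*

**Proof.** The functions $U_t$ are now $e^\lambda$-Lipschitz, and $2Fe^\lambda\le D$. So (F1) and (F2) still hold. Lemmas 7 and 9 do not involve the dynamics. For (i), it remains to prove Lemma 8.

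During the coupling of Section 2.2, let $z$ and $z'$ be the current real and virtual states, and set
$$\xi=z-z'-\frac1k\sum_ob_o\,f(z',o).$$
A real step with outcome $o$ changes $\xi$ by $(f(z,o)-f(z',o))/n$. Since $\|z-z'\|\le\|\xi\|+F\|b\|_1/k$,
$$\|\xi_{\rm new}\|\le\Big(1+\frac\lambda n\Big)\|\xi\|+\frac{\lambda F}{nk}\|b\|_1.$$
A virtual step changes $\xi$ by $k^{-1}\sum_ob_{{\rm new},o}\,\big(f(z',o)-f(z'_{\rm new},o)\big)$. Since $\|z'_{\rm new}-z'\|\le F/m$,
$$\|\xi_{\rm new}\|\le\|\xi\|+\frac{\lambda F}{mk}\|b_{\rm new}\|_1.$$

Let $b^{\rm end}$ be the balance when the coupling stops. Let $b^{(t)}$ be the balance just before the $t$-th real step, and $\tilde b^{(t)}$ the balance just after the $t$-th virtual step. Both are set equal to $b^{\rm end}$ if that step does not occur during the coupling.

Completing the unfinished game moves its state by at most $F\|b^{\rm end}\|_1/k$. As $(1+\lambda/n)^n\le e^\lambda$, we obtain
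$$k\,\|z_n-z'_m\|\le2F\|b^{\rm end}\|_1+\lambda e^\lambda F\Big(\frac1n\sum_{t=1}^n\|b^{(t)}\|_1+\frac1m\sum_{t=1}^m\|\tilde b^{(t)}\|_1\Big).\tag{10}$$
The current balance determines which game advances, so all these balances are taken at stopping times. The right side of (10) is $D$ times a fixed convex combination of their norms. Lemma 8 follows from Lemma 7 and the convexity of $\cosh$.

For (ii), we change the rule of the coupling. If some $i$ has $b_{(i,j)}<\beta$ for all $j$, play it in the real game. Otherwise, answer the virtual player's action $i$ with a $j$ such that $b_{(i,j)}\ge\beta$. Every coordinate of $b$ then stays in $[0,\alpha+\beta]$, so $\|b\|_1\le2L$.

Inequality (10) holds for any rule, and gives $\|z_n-z'_m\|\le2LD/k$. When the real Nature and the virtual player are optimal, $u_n(g)\le g(z_n)$ and $g(z'_m)\le u_m(g)$. Exchanging $n$ and $m$ completes the proof. ■

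## 5. Conclusion

For an arbitrary closed target and a known horizon, Blackwell's rate is optimal exactly when a small error in the probabilities causes a proportional loss in the limit. When the target remains approachable under some fixed error, the rate is $O(\log n/n)$ without knowledge of the horizon, and this bound is optimal.

Several questions are not settled here. Robustness is not necessary for a fast rate, as Example 2 shows, and we do not characterize the sets with rate exactly $1/n$. Theorem 6 lets both sides know the horizon. The strategy of Theorem 4 is obtained as a limit, and its bound depends on the number of outcomes; an efficient version would be useful. Finally, the coupling requires the player to observe the outcomes, so it does not cover partial monitoring.
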